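# Earning and Learning with Varying Cost and Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ periods a firm observes a random cost, posts one of $K$ prices, and sees the demand at that price only. Zhong, Hong and Liu (2021) analyzed this problem for stationary demand. We ask whether stationarity is needed once the cost varies. We let the costs be i.i.d. from an unknown distribution and the demands be an arbitrary sequence, and we measure regret against the best rule mapping costs to prices. The best known bound in this setting is $\tilde O(\sqrt{KT})$. We obtain $O(T^{1/3})$ for a fixed menu whenever the cost has a bounded density. More generally, one policy with no tuning parameters has regret of order $\inf_{\epsilon>0}\{1/\epsilon+T\epsilon Q(\epsilon)\}$ for every cost distribution, where $Q$ is its concentration function. With at least three prices and margins bounded away from zero, this order is optimal for every cost distribution, even if demand is stationary. Logarithmic regret also survives without stationarity when the running averages of demand satisfy the arm optimality condition.

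*Key words:* dynamic pricing; varying cost; adversarial bandit; concentration function; minimax regret

## 1. Introduction

A firm that does not know its demand must learn it from the prices it posts, and it pays for each experiment out of current profit. Zhong, Hong and Liu (2021), henceforth ZHL, studied this trade-off when a new cost is observed before each pricing decision. Their cost varies, but their demand distribution never does. In applications the cost may well be the more regular of the two.

- A courier's cost of serving a job depends on routing details that the customer does not see. These costs form a stable population, while willingness to pay moves with holidays and competitors' promotions.
- A reseller acquires identical units at dispersed auction prices, while the demand for them follows fashion.

We therefore ask how much is lost if nothing is assumed about how demand evolves. With a constant cost, this is an adversarial multi-armed bandit (MAB) problem, and the regret is of order $\sqrt T$. With a varying cost the firm must learn a whole pricing rule, and existing work recovers the same order.

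We show that a varying cost makes the problem easier. If it has a bounded density, the regret against every demand sequence is $O(T^{1/3})$. The reason lies in a structure identified by ZHL: the profit of price $p_k$, as a function of the cost, is a line through $(p_k,0)$. Demand can rotate this line but cannot move its pivot. Whatever demand does, two prices can be nearly tied only on a short interval of costs.

Section 2 discusses earlier work, and section 3 gives the model and the policy. Section 4 contains the regret analysis, section 5 gives examples, and section 6 concludes. The remaining proofs are in the appendix.

## 2. Literature Review and Contributions

### 2.1. Dynamic Pricing with Demand Learning

For stationary demand and a continuous cost, ZHL prove an $O((\log T)^2)$ bound for an upper confidence bound policy and an $O(\log T)$ bound for forced sampling. For a discrete cost with no inferior price, they prove bounded regret. These bounds depend on the demand curve.

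Kleinberg and Leighton (2003) study arbitrary buyers at a constant cost. Keskin and Zeevi (2017) track the current optimal price, a stronger benchmark than ours that requires a limit on how much demand changes.

Bidding in a first-price auction is the same problem as ours, with value $1-c$ and bid $1-p$. For finitely many bids, a bounded value density and full feedback, Kumar et al. (2024) obtain regret $O(\sqrt T)$ against adversarial competing bids and $O(\log T)$ against i.i.d. ones.

### 2.2. The Adversarial MAB Problem

The adversarial MAB problem is due to Auer et al. (2002). The work closest to ours concerns its extension to *cross-learning*, where an observation in one context reveals the same action's reward in all contexts. Balseiro et al. (2023) obtain regret $\tilde O(\sqrt{KT})$ for adversarial rewards and i.i.d. contexts with a known distribution. Schneider and Zimmert (2023) obtain the same bound when the distribution is unknown. Both name pricing with variable cost as an application. The matching $\sqrt T$ lower bounds take the worst case over context distributions, and our results agree with them when the cost is nearly constant.

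Faster rates are known for stationary rewards under a margin condition (Goldenshluger and Zeevi 2013), and for full feedback on curved decision sets (Huang et al. 2017). Our Lemma 1 supplies a property of this kind. The difficulty is to exploit it with neither stationarity nor full feedback.

We borrow several ideas. Our policy follows a perturbed leader (Kalai and Vempala 2005) and is analyzed through a smoothed potential (Abernethy et al. 2015). A waiting time replaces an inverse probability, as in geometric resampling (Neu and Bartók 2016). Our estimates are optimistically biased, as in Kocák et al. (2014). Wei and Luo (2018) use an arm's last observation inside an importance-weighted estimator. The monitor-and-switch design of section 4.4 follows Bubeck and Slivkins (2012).

### 2.3. Our Contributions

- We prove what is, to our knowledge, the first $o(\sqrt T)$ bound for this problem that holds for every demand sequence. It has no logarithmic factor and does not require the cost distribution to be known.
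- We determine the order of the minimax regret for every cost distribution, given at least three prices and margins bounded away from zero. Stationarity of demand is worth at most a constant factor.
- We extend the logarithmic guarantees of ZHL to non-stationary demand. One policy combines the $(\log T)^2$ rate with the $T^{1/3}$ worst-case rate.

## 3. Problem Formulation and Pricing Policy

The menu is $0<p_1<\dots<p_K\le1$, with $K\ge2$. Let $\Delta_k=\min_{j\ne k}|p_j-p_k|$. In period $t$ the firm observes the cost $c_t$ and chooses an index $I_t$. It then observes $D_{I_t,t}$ and earns $D_{I_t,t}(p_{I_t}-c_t)$.

**Assumption 1.** *The costs are i.i.d. with an unknown distribution $\nu$ on $[0,p_K)$. The demands $D_t=(D_{1,t},\dots,D_{K,t})\in[0,1]^K$ form an arbitrary fixed sequence.*

Let $m_k(c)=(p_k-c)^+$. For $u\in[0,\infty)^K$, let $i(u,c)$ be the smallest index maximizing $u_km_k(c)$, and define
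$$\Phi(u)=\int\max_k u_km_k(c)\,\nu(dc),\qquad y_k(u)=\int m_k(c)\,\mathbb I(i(u,c)=k)\,\nu(dc).$$
Let $S_t=\sum_{s\le t}D_s$. The best rule mapping costs to prices has expected profit $\Phi(S_T)$, so the regret is
$$\mathbf R(T)=\Phi(S_T)-\mathbb E\sum_{t=1}^T D_{I_t,t}(p_{I_t}-c_t).$$
The function $\Phi$ is convex, nondecreasing and subadditive. Since $\Phi(u')=\sum_ku_k'y_k(u')$ and $\Phi(u)\ge\sum_ku_ky_k(u')$,
$$\Phi(u')-\Phi(u)\le\sum_k(u_k'-u_k)\,y_k(u').\tag{1}$$

**Remark 1.** Random demands that are independent of the costs and of the firm's randomization are covered by conditioning. For i.i.d. demands with mean $d$, the regret of ZHL has $T\Phi(d)$ in place of $\Phi(S_T)$. We denote it by $\mathbf R^{\rm iid}(T)$. By Jensen's inequality it is at most the average of $\mathbf R(T)$ over demand sequences.

The cost distribution enters our bounds through its Lévy concentration function $Q(\epsilon)=\sup_x\nu([x,x+\epsilon])$. Covering a long interval by short ones gives
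$$Q(\lambda\epsilon)\le(1+\lambda)Q(\epsilon)\quad(\lambda\ge0),\qquad Q(\epsilon)\ge\epsilon/2\quad(\epsilon\le1).\tag{2}$$
The following lemma expresses the pivot structure.

**Lemma 1 (Few near-ties).** *Let $u,u'\in(0,\infty)^K$ differ only in coordinate $k$, and let $v=|\log(u_k'/u_k)|$. Then $\nu\{c:i(u,c)\ne i(u',c)\}\le2Q(v/\Delta_k)$.*

The firm cannot use importance weights, because its selection probabilities depend on $\nu$. Instead it keeps at most one past period for each price, called that price's *record*, and carries the recorded demand forward. It deletes the record once the other prices have gained enough that this price would have lost in that period. A price without a record is credited with the maximal demand.

Each period uses a draw $\omega_t=(c_t,Z_t,V_t)$. Here $Z_t$ consists of $K$ standard exponential variables, $V_t$ is uniform on $(0,1)$, and all components are independent. Let $\mu$ be the law of a draw. Given parameters $a_k\in(0,1]$, define for $\theta\in[0,\infty)^K$
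$$U_k(\theta,z)=a_k(\theta_k+z_k)^3,\qquad A_k(\theta)=\{(c,z,v):\ i(U(\theta,z),c)=k,\ v\le m_k(c)\}.$$
Let $H(x)=x^3+3x^2+6x$, so that $\mathbb E\,U_k(\theta,Z)=a_kH(\theta_k)+6a_k$. We write $\theta_{-k}$ for the coordinates other than $k$.

**Algorithm 1 (Witness Policy).** Start with $w_0=0$ and no records. In period $t$:

1. Set $\theta_{k,t}=H^{-1}(w_{k,t-1}/a_k)$ for every $k$.
2. *Test.* If price $k$ has a record from period $s$, delete it unless $\omega_s\in A_k(\theta_{k,s},\theta_{-k,t})$.
3. *Impute.* Set $g_{k,t}=D_{k,s}$ if price $k$ still has a record, from period $s$, and $g_{k,t}=1$ otherwise. Set $w_t=w_{t-1}+g_t$.
4. *Price.* Choose $I_t=i(U(\theta_t,Z_t),c_t)$. If $V_t\le m_{I_t}(c_t)$, period $t$ becomes the record of price $I_t$, replacing any older one.

We call $\omega_s$ the *witness* of the record from period $s$. The policy takes $O(K^2)$ operations per period.

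## 4. Regret Analysis

The intuition is as follows. Perturbing the estimates by a relative amount $\epsilon$ changes the decision on a set of costs of probability about $Q(\epsilon)$, and loses about $\epsilon$ there. In return the selection probabilities move slowly, and only about $1/\epsilon$ records are deleted. This suggests the rate
$$\rho(T)=\inf_{\epsilon>0}f_T(\epsilon),\qquad f_T(\epsilon)=\frac1\epsilon+T\epsilon Q(\epsilon).$$

### 4.1. Imputed Demands and Their Regrets

Let $x_k(\theta)=\mu(A_k(\theta))=\mathbb E\,y_k(U(\theta,Z))$ and $x_{k,t}=x_k(\theta_t)$. This is both the probability that price $k$ receives a new record and its expected margin. The posted price always exceeds the cost, so the expected profit is $\mathbb E\sum_{t,k}x_{k,t}D_{k,t}$.

The set $A_k(\theta)$ grows with $\theta_k$ and shrinks as the other coordinates grow. Shifting an exponential variable gives
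$$x_k(\theta_k+\delta,\theta_{-k})\le e^\delta x_k(\theta)\qquad(\delta\ge0).\tag{3}$$
For $s\le t$, let $B_k^{s,t}=A_k(\theta_{k,s},\theta_{-k,t})$ and $b_k^{s,t}=\mu(B_k^{s,t})$. Since $\theta_t$ is nondecreasing, these sets shrink as $t$ grows. Also $b_k^{s,s}=x_{k,s}$, and
$$b_k^{s,t}\le x_{k,t}\le e^{\theta_{k,t}-\theta_{k,s}}\,b_k^{s,t}.\tag{4}$$

The *transcript* lists the posted prices, the periods that became records, and the test outcomes. It omits the draws themselves. Let $\mathcal G_t$ be generated by the transcript through the tests of period $t$. It determines $\theta_t$, $g_t$ and $\theta_{t+1}$.

**Lemma 2 (Law of the witnesses).** *Given the transcript at any point, the draws are independent, and those not yet used have law $\mu$. If price $k$ has a record from period $s$ that was last tested, or created, in period $t$, then its witness has law $\mu(\cdot\mid B_k^{s,t})$.*

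It follows that the imputed demands are too high on average, but that the excess is small when weighted by the firm's own choices.

**Lemma 3 (Optimism).** $\mathbb E\,w_{k,T}\ge S_{k,T}$.

**Lemma 4 (Cost of optimism).** $\mathbb E\sum_{t\le T}x_{k,t}(g_{k,t}-D_{k,t})\le2+2(T/a_k)^{1/3}+2\log(T+1)$.

### 4.2. The Main Bound and Continuous Cost

Let $\Psi(\theta)=\mathbb E\,\Phi(U(\theta,Z))$. Fix $n\ge T$, and put $\Theta_k=(n/a_k)^{1/3}\ge1$ and $Q_k=Q(1/(\Delta_k\Theta_k))$. Then $\theta_{k,T+1}\le\Theta_k$.

**Lemma 5 (Growth of the potential).** *For $t\le T$, with $\delta_{k,t}=\theta_{k,t+1}-\theta_{k,t}$,*
$$\Psi(\theta_{t+1})-\Psi(\theta_t)\le\sum_k\big[x_{k,t}g_{k,t}+\delta_{k,t}(1+87a_k\Theta_kQ_k)\big].$$

By Jensen's inequality and Lemma 3, $\mathbb E\,\Psi(\theta_{T+1})\ge\mathbb E\,\Phi(w_T)\ge\Phi(S_T)$. Also $\Psi(0)\le6K$. Summing Lemma 5 over $t$ and applying Lemma 4 yields
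$$\mathbf R(T)\le\sum_k\big[8+2\log(T+1)+3\Theta_k+87a_k\Theta_k^2Q_k\big].$$
Since $2\log(T+1)\le3T^{1/3}\le3\Theta_k$, we have proved the following.

**Theorem 1.** *Under Assumption 1, for all $T\le n$, Algorithm 1 satisfies*
$$\mathbf R(T)\le\sum_{k=1}^K\left[14\,\Theta_k+87\,\frac n{\Theta_k}\,Q\Big(\frac1{\Delta_k\Theta_k}\Big)\right],\qquad\Theta_k=(n/a_k)^{1/3}.$$

If $\nu$ has a density bounded by $\xi$, then $\xi\ge1$ and $Q(\epsilon)\le\xi\epsilon$. Taking $n=T$ gives the next result.

**Corollary 1.** *Suppose the cost has a density bounded by $\xi$. For any fixed parameters, Algorithm 1 has regret $O(T^{1/3})$ uniformly over demand sequences. With $a_k=\Delta_k/\xi$,*
$$\mathbf R(T)\le101\sum_{k=1}^K(\xi T/\Delta_k)^{1/3}\qquad\text{for all }T.$$

### 4.3. General Cost

Costs are observed in every period, so the parameters can be learned from them.

**Algorithm 2 (Self-Tuned Witness Policy).** Post $p_K$ in period 1. For $n=1,2,4,\dots$:

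1. Let $\hat Q_n$ be the concentration function of the empirical distribution of $c_1,\dots,c_n$.
2. Choose $\hat\epsilon\in\{2^{-j}n^{-1/3}:j=0,1,\dots\}$ to minimize $1/\epsilon+n\epsilon\hat Q_n(\epsilon)$.
3. Run a fresh copy of Algorithm 1 with all $a_k=n\hat\epsilon^3$ in periods $n+1,\dots,2n$.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, Algorithm 2 satisfies $\mathbf R(T)\le C\rho(T)\sum_k\Delta_k^{-1}$ for all $T$.*

**Theorem 3.** *Let $K\ge3$ and $\bar c<p_1$. There is a constant $C'>0$, depending only on the menu and $\bar c$, with the following property. For every $\nu$ on $[0,\bar c]$, every $T$, and every policy, even one that knows $\nu$ and $T$, some i.i.d. Bernoulli demands with means nonincreasing in price give $\mathbf R^{\rm iid}(T)\ge C'\rho(T)$.*

Together with Remark 1, these theorems answer our question.

**Corollary 2.** *In the setting of Theorem 3, the minimax regret is of order $\rho(T)$ both for arbitrary demand and for i.i.d. demand. The constants do not depend on $\nu$ or $T$.*

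ZHL allow the cost distribution to change over time, provided its density stays bounded above and below. That freedom cannot be combined with arbitrary demand.

**Proposition 1.** *Fix $0<\bar c<p_1$. There are two densities on $[0,\bar c]$, bounded above and away from zero, and a constant $C''>0$ with the following property. For every policy and every $T$, there are a fixed demand sequence and independent costs, each having one of the two densities, for which the regret against the best pricing rule is at least $C''\sqrt T$.*

### 4.4. Inferior Prices and Logarithmic Regret

We now add the density conditions used by ZHL.

**Assumption 2.** *The distribution $\nu$ is supported on a known closed interval $\mathbb C\subseteq[0,p_1]$, where it has a density between $\underline F>0$ and $\xi$.*

Define the advantage of price $k$ by
$$G_k(u)=\max_{c\in\mathbb C}\Big\{u_km_k(c)-\max_{j\ne k}u_jm_j(c)\Big\}.$$
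It is 2-Lipschitz in the maximum norm. The arm optimality assumption of ZHL says that $G_k(d)\ne0$ for every $k$: each price is either strictly best at some cost or uniformly inferior. We impose this only on the running averages $\bar D_t=S_t/t$, which need not converge. For a set $\mathcal A$ of prices, let $u^{\mathcal A}$ be $u$ with the coordinates outside $\mathcal A$ set to zero.

**Algorithm 3 (Monitored Greedy Policy).** The inputs are $T\ge2$ and $\epsilon>0$. Let $n_0=\lceil\epsilon^{-7}\log T\rceil$, $\gamma_t=\min\{1,n_0/t\}$ and $w_0=0$.

1. With probability $\gamma_t$, period $t$ is a *probe*. Choose $I_t$ uniformly and add $KD_{I_t,t}$ to coordinate $I_t$ of $w$.
2. After every period, set $\hat D_{k,t}=t^{-1}\sum_{\text{probes }s\le t}KD_{k,s}\mathbb I(I_s=k)/\gamma_s$. After period $n_0$, fix $\mathcal A=\{k:G_k(\hat D_{n_0})>0\}$.
3. In a period that is not a probe, choose $I_t=i(w_{t-1}^{\mathcal A},c_t)$. Set $w_t=w_{t-1}+g_t$, where $g_{k,t}$ is the last demand recorded for price $k$, or zero if there is none. Then record $D_{I_t,t}$ with probability $m_{I_t}(c_t)$.
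4. After each period $t\ge n_0$, check that $G_k(\hat D_t)\ge5\epsilon$ for $k\in\mathcal A$ and $G_k(\hat D_t)\le-5\epsilon$ for $k\notin\mathcal A$. If the check fails, switch permanently to a fresh copy of Algorithm 2.

**Theorem 4.** *Under Assumptions 1 and 2, there are $\epsilon_0,C>0$, depending only on the menu, $\underline F$ and $\xi$, such that the following hold for $\epsilon\le\epsilon_0$.*

*(a) For every demand sequence, Algorithm 3 has $\mathbf R(T)\le C\epsilon^{-7}(\log T)^2+CT^{1/3}$.*

*(b) If $|G_k(\bar D_t)|\ge7\epsilon$ for all $k$ and all $n_0\le t\le T$, then $\mathbf R(T)\le C\epsilon^{-7}(\log T)^2$.*

*(c) Under the condition in (b), the variant with no probes or checks after period $n_0$ has $\mathbf R(T)\le C\epsilon^{-7}\log T$.*

Like forced sampling, this policy needs a lower bound on the advantages. Letting $\epsilon$ decrease slowly with $T$ removes that need, at the expense of an arbitrarily slowly growing factor.

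## 5. Examples

We report no simulations. The table evaluates the rate of Corollary 2 for several cost distributions.

| Cost distribution | Order of $Q(\epsilon)$, $\epsilon\le1$ | Order of minimax regret |
|---|---|---|
| Fixed, with an atom | $1$ | $\sqrt T$ |
| Fixed, with a bounded density | $\epsilon$ | $T^{1/3}$ |
| Uniform on an interval of width $\sigma$ | $\min\{1,\epsilon/\sigma\}$ | $\min\{\sqrt T,(T/\sigma)^{1/3}\}$ |
| Uniform on $M$ evenly spaced levels spanning a fixed interval | $\epsilon+1/M$ | $T^{1/3}+\sqrt{T/M}$ |
| Self-similar Cantor measure of dimension $\alpha$ | $\epsilon^\alpha$ | $T^{1/(2+\alpha)}$ |

- For a fixed demand curve, ZHL find discrete costs easier than continuous ones. In the worst case the ranking is reversed.
- Variation in the cost starts to help once its range exceeds the order $T^{-1/2}$.
- Rounding the cost to $M$ levels does not change the rate until $T$ is of order $M^3$.

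## 6. Concluding Remarks

With i.i.d. costs, the worst-case difficulty of pricing is set by how concentrated the cost is, and stationarity of demand affects only the constant.

Several questions remain open. We have not determined the best dependence on the menu, and our lower bound does not cover two prices. Proposition 1 does not rule out the same rates for stationary dependent costs. Finally, Lemma 2 relies on demand not reacting to past costs, and we do not know whether that restriction is necessary.

## References

Abernethy, J., C. Lee, A. Tewari. 2015. Fighting bandits with a new kind of smoothness. *NeurIPS* 28.

Auer, P., N. Cesa-Bianchi, Y. Freund, R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1): 48–77.

Balseiro, S., N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. 2023. Contextual bandits with cross-learning. *Math. Oper. Res.* 48(3). arXiv:1809.09582.

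Bubeck, S., A. Slivkins. 2012. The best of both worlds: Stochastic and adversarial bandits. *COLT*.

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stoch. Syst.* 3(1): 230–261.

Huang, R., T. Lattimore, A. György, C. Szepesvári. 2017. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040.

Kalai, A., S. Vempala. 2005. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71(3): 291–307.

Keskin, N. B., A. Zeevi. 2017. Chasing demand: Learning and earning in a changing environment. *Math. Oper. Res.* 42(2): 277–307.

Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Kocák, T., G. Neu, M. Valko, R. Munos. 2014. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS* 27.

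Kumar, R., J. Schneider, B. Sivan. 2024. Strategically-robust learning algorithms for bidding in first-price auctions. *EC*. arXiv:2402.07363.

Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18(3): 1269–1283.

Neu, G., G. Bartók. 2016. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *J. Mach. Learn. Res.* 17.

Schneider, J., J. Zimmert. 2023. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS* 36. arXiv:2401.01857.

Wei, C.-Y., H. Luo. 2018. More adaptive algorithms for adversarial bandits. *COLT*.

Zhong, Y., L. J. Hong, G. Liu. 2021. Earning and learning with varying cost. *Prod. Oper. Manag.* 30(8): 2379–2394.

## Appendix A: Known Technical Results

**A1** (Massart 1990). The empirical distribution function of $n$ i.i.d. observations satisfies $\mathbb P(\|\hat F_n-F\|_\infty>x)\le2e^{-2nx^2}$.

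**A2** (Ville). A nonnegative supermartingale with initial mean at most 1 ever exceeds $x$ with probability at most $1/x$.

**A3** (Azuma). A martingale started at zero with increments bounded by $b$ satisfies $\mathbb P(|X_t|>x)\le2e^{-x^2/(2tb^2)}$.

**A4** (Bernstein). If $X_1,\dots,X_t\in[0,b]$ are independent with means at most 1, and $\epsilon\le1$, then $\mathbb P(|\sum_s(X_s-\mathbb EX_s)|>\epsilon t)\le2e^{-\epsilon^2t/(3b)}$.

**A5** (See Lattimore and Szepesvári 2020, chapters 14–15). Suppose two environments differ only in one Bernoulli arm, with means $d$ and $d'$. The Kullback–Leibler divergence between the laws of the history is at most $(d-d')^2/(d'(1-d'))$ times the expected number of pulls of that arm in the first environment. Their total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## Appendix B: Proofs of Lemmas

**Proof of Lemma 1.** We may assume $u_k'=e^vu_k$. If the maximizers differ at $c$, then $k$ wins under $u'$ and another price wins under $u$. Both winners have positive margins, because $c<p_K$. Thus
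$$u_km_k(c)\le\max_{j\ne k}u_jm_j(c)\le e^vu_km_k(c),$$
and one of
$$h_+(c)=\max_{j>k}\log\frac{u_jm_j(c)}{m_k(c)},\qquad h_-(c)=\max_{j<k}\log\frac{u_jm_j(c)}{m_k(c)}$$
lies in $[\log u_k,\log u_k+v]$. For $c<\min(p_j,p_k)$,
$$\frac d{dc}\log\frac{p_j-c}{p_k-c}=\frac{p_j-p_k}{(p_j-c)(p_k-c)}.$$
Margins are at most 1. Hence, on the intervals where they are finite, $h_+$ increases and $h_-$ decreases at rate at least $\Delta_k$. The costs in question are therefore covered by two intervals of length $v/\Delta_k$. ∎

**Proof of Lemma 2.** There are finitely many transcripts of a given length. Fix one with positive probability. Because the demands are fixed, it determines every $\theta_r$ used so far. Each of its entries is then a condition on a single draw, so the event that it occurs is a product set.

The conditions on the witness of the given record are $\omega_s\in B_k^{s,r}$ for $s\le r\le t$. These sets are nested, and their intersection is $B_k^{s,t}$. Unused draws are unconstrained. ∎

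In the next two proofs we fix $k$ and omit it from the notation.

**Proof of Lemma 3.** If the price has a record from period $s$ after the tests of period $t$, let $W_t=(1-g_t)/b^{s,t}$. Otherwise let $W_t=0$. By (4), $x_tW_t\ge1-g_t$ in both cases.

Condition on $\mathcal G_t$ and consider the record held after the tests of period $t+1$. By Lemma 2, it is from period $t$ with probability $b^{t,t+1}$. It is the old record, if there is one, with probability $(1-x_t)b^{s,t+1}/b^{s,t}$. Therefore
$$\mathbb E[W_{t+1}\mid\mathcal G_t]\le(1-D_t)+(1-x_t)W_t\le W_t+g_t-D_t.$$
Sum over $t\le T$, and use $W_1=0$ and $W_{T+1}\ge0$. ∎

**Proof of Lemma 4.** Let $N$ be the number of this price's records deleted by tests up to period $T$. Let $g_t^+$ equal $D_t$ if period $t$ becomes its record, and $g_t$ otherwise. Then
$$\mathbb E[g_t-g_t^+\mid\mathcal G_t]=x_t(g_t-D_t).$$
Moreover $g_{t+1}=g_t^+$ unless a deletion occurs in period $t+1$. Hence $\sum_{t\le T}(g_t-g_t^+)\le1+N$, and it suffices to prove
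$$\mathbb EN\le1+2(T/a)^{1/3}+2\log(T+1).\tag{5}$$

Put $\beta=1/T$. Call the test in period $t+1$ of a record from period $s$ *small* if $b^{s,t}<\beta$.

*Small tests.* Fix $s$. Let $X_s=1/x_s$ if period $s$ becomes this price's record, and $X_s=0$ otherwise. For $t>s$, let $X_t=1/b^{s,t}$ if that record is still held after the tests of period $t$, and $X_t=0$ otherwise. By Lemma 2 this is a nonnegative supermartingale with respect to the transcript, and $\mathbb EX_s\le1$. A small test of this record requires $\sup_tX_t>T$, which has probability at most $1/T$ by A2. Summing over $s$, small tests cause at most one deletion in expectation.

*Other tests.* Write $b=b^{s,t}\ge\beta$ and $b'=b^{s,t+1}$. Given the transcript through the end of period $t$, the test fails with probability
$$\frac{b-b'}b\le2\,\frac{b-b'}{b+\beta}\le2\log\frac{b+\beta}{b'+\beta}.$$
The last expression is nonnegative for small tests too, so we may sum it over all tests. Let $\Lambda_t=\theta_{k,t}-\log(x_t+\beta)$. For a record created in period $s$ and last tested in period $r$, the sum telescopes, and (4) gives
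$$2\log\frac{x_s+\beta}{b^{s,r}+\beta}\le2(\Lambda_r-\Lambda_s).$$
By (4) and $b^{t,t+1}\le x_t$, the sequence $\Lambda_t$ is nondecreasing. The next record is created in period $r$ or later. The total over all records is thus at most
$$2(\Lambda_T-\Lambda_1)\le2(T/a)^{1/3}+2\log(T+1).$$
This proves (5). ∎

**Proof of Lemma 5.** Write $\theta,\theta'$ for $\theta_t,\theta_{t+1}$, and let $U=U(\theta,Z)$ and $U'=U(\theta',Z)$ for a fresh $Z$. Lowering the other coordinates can only increase $y_k$. So (1) gives
$$\Phi(U')-\Phi(U)\le\sum_k(U_k'-U_k)\,y_k(U_k',U_{-k}).$$
Fix $k$ and omit it from $a,\delta,\Theta,g,x$. The $k$th term has expectation $\mathbb E[\phi(Z_k)\psi(Z_k)]$, where
$$\phi(z)=a\big[(\theta_k'+z)^3-(\theta_k+z)^3\big],\qquad\psi(z)=\mathbb E\,y_k\big(a(\theta_k'+z)^3,U_{-k}\big).$$
We have $\mathbb E\phi=a(H(\theta_k')-H(\theta_k))=g\le1$. By (3), $\mathbb E\psi-x\le(1-e^{-\delta})\mathbb E\psi\le\delta$. Thus $\mathbb E\phi\,\mathbb E\psi\le gx+\delta$, and it remains to bound the covariance.

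Let $Y=\theta_k'+Z_k$, and use tildes for an independent copy. Since $0\le\phi'(z)\le6a\delta(\theta_k'+z)$,
$$|\phi-\tilde\phi|\le3a\delta\,|Y^2-\tilde Y^2|.$$
By Lemma 1 and (2),
$$|\psi-\tilde\psi|\le2Q\big(3|\log(Y/\tilde Y)|/\Delta_k\big)\le2Q_k\big(1+3\Theta|\log(Y/\tilde Y)|\big).$$
The identity $\operatorname{Cov}(\phi,\psi)=\frac12\mathbb E[(\phi-\tilde\phi)(\psi-\tilde\psi)]$ now gives
$$\operatorname{Cov}(\phi,\psi)\le3a\delta Q_k\Big(\mathbb E|Y^2-\tilde Y^2|+6\Theta\operatorname{Cov}(Y^2,\log Y)\Big).$$
The variable $|Z_k-\tilde Z_k|$ is standard exponential and independent of $\min(Z_k,\tilde Z_k)$, which has mean $1/2$. Hence $\mathbb E|Y^2-\tilde Y^2|=2\theta_k'+3\le5\Theta$. Integration by parts gives
$$\operatorname{Cov}(Y^2,\log Y)=\mathbb E\,\frac{Z_k^2+2\theta_k'Z_k+2Z_k}{\theta_k'+Z_k}\le\mathbb E[2Z_k+2]=4.$$
So $\operatorname{Cov}(\phi,\psi)\le87a\delta\Theta Q_k$. ∎

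## Appendix C: Proof of Proposition 1

Let $\chi(c)=(p_1-c)/(p_2-c)$, which is bounded away from 0 and 1 on $[0,\bar c]$. Draw i.i.d. pairs $(c_t,Y_t)$, with $c_t$ uniform on $[0,\bar c]$ and $Y_t$ Bernoulli with conditional mean $\chi(c_t)$. Let $D_t=(1,Y_t,0,\dots,0)$. Given $c_t$ and the past, the first two prices both have expected profit $p_1-c_t$. Every policy therefore earns at most $T\,\mathbb E(p_1-c_1)$.

Given $Y=(Y_t)$, the demands are fixed and the costs are independent, with densities proportional to $\chi$ or $1-\chi$. Let $P_j$ be the conditional expected profit of always posting $p_j$. Both $P_1$ and $P_2$ have mean $T\,\mathbb E(p_1-c_1)$. Their difference is a sum of $T$ i.i.d. bounded, centered, nondegenerate variables. Hence
$$\mathbb E\max(P_1,P_2)-T\,\mathbb E(p_1-c_1)=\tfrac12\mathbb E|P_2-P_1|\ge C''\sqrt T.$$
Some realization of $Y$ gives at least this regret. ∎

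## Appendix D: Proofs of Theorems

**Proof of Theorem 2.** Let $\Gamma=\sum_k\Delta_k^{-1}$. Condition on the first $n$ periods. By Theorem 1 and (2), the regret of the following phase, complete or not, is at most $174\,\Gamma f_n(\hat\epsilon)$.

Put $e_n=n^{-1/3}$. If $\epsilon\le e_n$, then $f_n(\epsilon)\ge n^{1/3}$, and rounding $\epsilon$ down to the grid at most doubles $f_n$. If $\epsilon>e_n$, then (2) gives $f_n(\epsilon)\ge ne_nQ(e_n)\ge n^{1/3}/2$, and so $f_n(e_n)\le3f_n(\epsilon)$. Thus $\rho(n)\ge n^{1/3}/2$, and the minimum of $f_n$ over the grid is at most $3\rho(n)$.

By A1, $\mathbb E\|\hat Q_n-Q\|_\infty\le2\,\mathbb E\|\hat F_n-F\|_\infty\le3n^{-1/2}$. Since $n\epsilon\le n^{2/3}$ on the grid,
$$\mathbb Ef_n(\hat\epsilon)\le3\rho(n)+6n^{1/6}\le15\rho(n).$$

For $n\le T$ and $\lambda=(T/n)^{1/3}$, (2) gives $f_n(\lambda\epsilon)\le2f_T(\epsilon)/\lambda$. Hence $\rho(n)\le2(n/T)^{1/3}\rho(T)$. By subadditivity of $\Phi$, the regret is at most 1 plus the sum of the phase regrets. Summing the geometric series completes the proof. ∎

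**Proof of Theorem 3.** Let $\epsilon_1$ be the smallest number $2^{-j}$, $j\ge0$, with $T\epsilon_1^2Q(\epsilon_1)\ge1$. Then $\rho(T)\le f_T(\epsilon_1/2)\le4/\epsilon_1$. Put
$$\kappa=(p_1-\bar c)/2,\qquad\gamma=2\kappa^2\Delta_2\le1,\qquad\epsilon=\gamma\epsilon_1.$$
Choose $c_0\in[0,\bar c]$ such that $J=[c_0,c_0+\epsilon]$ has $\nu(J)\ge Q(\epsilon)/2$.

Let $d_k=\kappa/(p_k-c_0)\in[\kappa,1/2]$. The corresponding profit lines are $\kappa-d_k(c-c_0)$. The second never exceeds the larger of the first and third, and on $J$ all of them lie in $[\kappa-\epsilon/2,\kappa]$.

Define two Bernoulli environments by replacing $d_2$ with $d_2^\pm=d_2\pm\epsilon/(2\kappa)$. Since $\epsilon/(2\kappa)\le\kappa\Delta_2\le\min(d_1-d_2,d_2-d_3)$, both values lie in $[d_3,d_1]$. Let $R_\pm$ be the values of $\mathbf R^{\rm iid}(T)$. In the minus environment, each use of $p_2$ loses at least $\epsilon$. In the plus environment, each other price loses at least $\epsilon/2$ when $c_t\in J$.

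By A5, the divergence between the histories is at most $(2\epsilon^2/\kappa^3)(R_-/\epsilon)$. Suppose $R_-\le\kappa^3/(4\epsilon)$. Then the total variation distance is at most $1/2$. The cost $c_t$ is independent of the past and has the same law in both environments, so
$$\mathbb P_-(I_t=2\mid c_t\in J)+\mathbb P_+(I_t\ne2\mid c_t\in J)\ge1/2.$$
Summing over $t$ and using (2),
$$R_-+R_+\ge T\epsilon Q(\epsilon)/8\ge\gamma^2/(16\epsilon_1).$$
Whether or not the supposition holds, $\max(R_-,R_+)$ is at least a constant multiple of $1/\epsilon_1\ge\rho(T)/4$. ∎

**Proof of Theorem 4.** Below, $C$ denotes constants with the stated dependence, and $\epsilon$ is sufficiently small. We may assume $n_0<T$, since otherwise the regret is at most $n_0$.

Draw the probe times and probe prices for all $T$ periods in advance. Let $\bar N\ge n_0$ be the expected number of probes. Let $\tau$ be the period of the first failed check, or $T$ if there is none. The probes determine both $\mathcal A$ and $\tau$. Let $\sigma$ be the first $t\ge n_0$ at which either $t=\tau$, or $G_k(w_t^{\mathcal A}/t)<\epsilon$ for some $k\in\mathcal A$.

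*Step 1: Stability before $\sigma$.* Let $n_0\le t<\sigma$ and $k\in\mathcal A$. Then $w_{k,t}\ge\epsilon t$. The coordinates of $w_t/t$ are at most $K$, so the function maximized in $G_k(w_t^{\mathcal A}/t)$ is $2K$-Lipschitz in $c$. Price $k$ therefore wins on a cost interval of length at least $\epsilon/C$, with margin at least $\epsilon/(2K)$.

In one period, each $\log w_{j,t}$ with $j\in\mathcal A$ changes by at most $K/(\epsilon t)$. Apply Lemma 1 to the menu $\mathcal A$, one coordinate at a time. Writing $q_{k,t+1}=y_k(w_t^{\mathcal A})$, we obtain
$$q_{k,t+1}\ge\epsilon^2/C,\qquad|q_{k,t+2}-q_{k,t+1}|\le C/(\epsilon t).\tag{6}$$

*Step 2: The imputation error.* In a period $s\le\sigma$ that is not a probe, let $E_{k,s}$ indicate that price $k\in\mathcal A$ is recorded. Its conditional mean is $q_{k,s}$, and
$$D_{k,s}-g_{k,s}=(D_{k,s}-g_{k,s})\Big(1-\frac{E_{k,s}}{q_{k,s}}\Big)+\frac{g_{k,s+1}-g_{k,s}}{q_{k,s}}.$$
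Let $X_{k,t}$ and $L_{k,t}$ be the sums of the first and second terms over such periods $s\le\min(t,\sigma)$. Let
$$X'_{k,t}=\sum_{\text{probes }s\le t}D_{k,s}\big(1-K\,\mathbb I(I_s=k)\big).$$
Then
$$S_{k,t}-w_{k,t}=X_{k,t}+X'_{k,t}+L_{k,t}\qquad(n_0\le t\le\sigma).\tag{7}$$
Given all the probes, $X_k$ is a martingale with increments bounded by $C\epsilon^{-2}$. The process $X_k'$ has independent centered increments bounded by $K$. Since $g$ does not change during probes, summation by parts and (6) give
$$|L_{k,t}|\le C\epsilon^{-5}\big(1+\log(t/n_0)\big)\le\min\{\epsilon t/3,\ Cn_0\}.$$

*Step 3: With high probability, $\sigma=\tau$.* Let $\mathcal E$ be the event that, for all $n_0\le t\le T$ and $k\in\mathcal A$,
$$\|\hat D_t-\bar D_t\|_\infty\le\epsilon,\qquad|X_{k,t}|\le\epsilon t/3,\qquad|X'_{k,t}|\le\epsilon t/3.$$
By A3, and by A4 with $b=Kt/n_0$,
$$\mathbb P(\mathcal E^c)\le6KTe^{-\epsilon^6n_0/C}\le1/T.$$
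On $\mathcal E$, the checks passed at times $n_0\le t<\tau$ imply
$$G_k(\bar D_t)\ge3\epsilon\quad(k\in\mathcal A),\qquad G_k(\bar D_t)<0\quad(k\notin\mathcal A).\tag{8}$$
If $\sigma<\tau$ on $\mathcal E$, then (7) and (8) give $G_k(w_\sigma^{\mathcal A}/\sigma)\ge G_k(\bar D_\sigma)-2\epsilon\ge\epsilon$ for every $k\in\mathcal A$. This contradicts the definition of $\sigma$. So $\sigma=\tau$ on $\mathcal E$.

*Step 4: Regret up to $\tau$.* On $\mathcal E$ we have $\Phi(S_\tau)\le\Phi(S_\tau^{\mathcal A})+n_0$. This is trivial if $\tau=n_0$, and otherwise follows from (8) at $t=\tau-1$. By (1) and (7), on $\mathcal E$,
$$\Phi(S_\tau)\le n_0+\Phi(w_\sigma^{\mathcal A})+\sum_{k\in\mathcal A}y_k(S_\tau^{\mathcal A})\big(X_{k,\sigma}+X'_{k,\sigma}+L_{k,\sigma}\big).$$
Off $\mathcal E$, both sides are at most $C\epsilon^{-2}T$ in absolute value. The weights $y_k(S_\tau^{\mathcal A})$ are determined by the probes, and $X_{k,\sigma}$ has mean zero given the probes. Also $\mathbb E|X'_{k,\sigma}|\le K\bar N$. Therefore
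$$\mathbb E\,\Phi(S_\tau)\le\mathbb E\,\Phi(w_\sigma^{\mathcal A})+C\bar N.$$

A probe raises $\Phi(w^{\mathcal A})$ by at most $K$. By (1) and (6), any other period $s\le\sigma$ raises it by at most $\sum_{k\in\mathcal A}q_{k,s}g_{k,s}+C/(\epsilon s)$. Such a period earns $\sum_{k\in\mathcal A}q_{k,s}D_{k,s}$ in conditional expectation. Given the probes, summing over these periods yields, for each $k\in\mathcal A$,
$$\mathbb E\sum_sq_{k,s}(g_{k,s}-D_{k,s})=\mathbb E\sum_s(g_{k,s}-g_{k,s+1})\le1.$$
All profits are nonnegative under Assumption 2. So the expected profit up to $\tau$ is at least $\mathbb E\,\Phi(S_\tau)-C\bar N$.

*Step 5: Conclusion.* By subadditivity of $\Phi$ and Theorem 2,
$$\mathbf R(T)\le C\bar N+CT^{1/3}\,\mathbb P(\tau<T).$$
Since $\bar N\le n_0(1+\log T)$, this proves (a).

Under the condition in (b), $G_k(\bar D_t)$ changes by at most $2/n_0<14\epsilon$ per period, so its sign is constant. Every check then passes on $\mathcal E$. Hence $\mathbb P(\tau<T)\le1/T$, which proves (b).

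For (c), require accuracy of $\hat D_t$ in $\mathcal E$ only at $t=n_0$. The constant signs then give (8) directly, and the same argument applies with $\bar N=n_0$. ∎
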